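\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{coro}[thm]{Corollary}
\newtheorem{exm}{Example}[section]
\newtheorem{rmk}{Remark}[section]
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\KL}{{\rm KL}}
\newcommand{\dd}{{\rm d}}

\title{Shrunken Aggregation:\\ Minimax Regret for Unbounded Convex Loss Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The classical regret bound for exponentially weighted aggregation (EWA) requires bounded losses. Alquier (2021) showed that other weights need only a moment of the losses under the prior, at the price of a larger regret, and left open whether this price can be avoided. We determine the price for convex losses. For any prior on $\R^d$ with a finite $p$-th moment, we give a formula for the minimax regret after $T$ rounds over nonnegative convex losses with bounded $p$-th moment. It is exact up to constants and a factor $\sqrt{\log T}$, which is sometimes necessary. For log-concave priors, the formula is a function of Tukey's depth and the constants do not depend on the dimension. For the uniform prior on a convex body, $d$ moments are sufficient, and in general necessary, to obtain the regret bound of EWA. The optimal rate over all bodies is $T^{d/(d+p)}$ when $p<d$, and $\sqrt{dT}$ when $p\geq 2d$.
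\end{abstract}

\section{Introduction}

In online convex optimization, a learner picks a point $\theta_t$ in a convex set $\Theta\subset\R^d$ at each round $t$, then observes a convex function $\ell_t\geq 0$ and pays $\ell_t(\theta_t)$. Its regret with respect to a set $U\subset\Theta$ is
\begin{equation}
\mathcal{R}_T(U)=\sum_{t=1}^T\ell_t(\theta_t)-\inf_{u\in U}\sum_{t=1}^T\ell_t(u).
\end{equation}
Given a prior $\pi$ and a learning rate $\eta>0$, exponentially weighted aggregation (EWA) predicts the mean of
\begin{equation}\label{eq:ewa}
\rho^t(\dd\theta)\propto\exp\Bigl(-\eta\sum_{i<t}\ell_i(\theta)\Bigr)\pi(\dd\theta).
\end{equation}
If the losses take their values in $[0,L]$, then, for a numerical constant $C$,
\begin{equation}\label{eq:kl}
\sum_{t=1}^T\ell_t(\theta_t)\leq\inf_\rho\left\{\sum_{t=1}^T\E_{\rho}[\ell_t]+C\eta L^2T+\frac{\KL(\rho\|\pi)}{\eta}\right\}.
\end{equation}
For the uniform prior on a convex body, this yields a regret in $\sqrt{dT\log T}$.

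\citet{alquier} replaced boundedness by the moment condition
\begin{equation}\label{eq:moment}
\int\ell_t(\theta)^p\,\pi(\dd\theta)\leq L^p
\end{equation}
with $p=2$. He proved that polynomial weights then satisfy~\eqref{eq:kl} with the $\chi^2$ divergence in place of $\KL$. This change is costly. For the uniform prior on a convex body, the resulting regret is in $T^{(d+1)/(d+2)}$, already $T^{2/3}$ on an interval. His Remark~2.2 raises the question of the ``best of both worlds'': can one allow unbounded losses and keep the bound of EWA?

We answer this question for convex losses, which include the hinge, exponential and quadratic examples of that paper. More generally, we compute the minimax regret under~\eqref{eq:moment}. Take $L=1$, put the mean of $\pi$ at the origin, and let $\tau(x)$ be the smallest prior mass of a half-space containing $x$. For every log-concave prior, the minimax regret is
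\begin{equation}\label{eq:intro}
\sup_{u\in U}\ \sup_{0<s\leq1}\ \min\left\{sT,\ \frac{\sqrt{sT}}{\tau((1-s)u)^{1/(2p)}}\right\},
\end{equation}
up to constants that depend only on $p$ and a factor at most $\sqrt{\log T}$. A similar formula holds without log-concavity, with constants that depend on the prior.

For uniform priors, there is a threshold at $p=d$. When $p\geq d$, the bound~\eqref{eq:kl} holds for EWA itself, provided its prediction is slightly shrunk towards the origin. When $p<d$, no strategy satisfies~\eqref{eq:kl} on the cube. The sharp rates on both sides of the threshold come from a second strategy, which is regularized by a $\phi$-divergence averaged along rays.

\subsection{Related works}

We refer to \citet{cbl} for EWA, and to \citet{shalev} for Follow The Regularized Leader (FTRL). Regularization by $\phi$-divergences on general spaces was studied by \citet{alquier}, and by \citet{negrea} for bounded losses. Multi-scale algorithms allow the experts to have different ranges \citep{bubeck,chen}. For finitely many experts, \citet{moulin} and \citet{shibukawa} deal with heavy-tailed losses. Their moments refer to the randomness of the losses, whereas~\eqref{eq:moment} is a deterministic condition.

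Several classes of non-Lipschitz convex losses are known to be learnable. \citet{jacobsen} allow the gradients to grow linearly, \citet{cutkosky} adapt to an unknown bound on the gradients, and \citet{zhou} measure the gradients relative to a given regularizer. Logarithmic singularities at the boundary of $\Theta$ can be handled by self-concordance, with a regret in $\sqrt{dT}$ up to logarithms \citep{nesterov,rakhlin,tsai,gatmiry}. Condition~\eqref{eq:moment} allows polynomial singularities. For a uniform prior, the known tools can be applied by restricting the learner to $(1-s)\Theta$ and using a small-loss bound for EWA. This gives the exponent $(d+p)/(d+2p)$, which exceeds $1/2$ for every finite $p$. We show that the optimal exponent is $\max\{1/2,d/(d+p)\}$. We know of no earlier lower bound adapted to convex losses under~\eqref{eq:moment}.

Some of our ingredients are classical. Shrinking towards the center of the domain was used by \citet{helmbold} and \citet{flaxman} to stay away from the boundary. Here it also cancels the second-order term of the regret. Comparison with a small homothetic copy of the domain goes back to \citet{blum}. The function that we average along rays is an $L_p$ analogue of the entropic barrier of \citet{eldan}.

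\subsection{Notations}

Fix $p\in[1,\infty)$. The prior $\pi$ is a probability distribution on $\R^d$ with a finite $p$-th moment and mean $0$, which is not supported by a hyperplane. We call it log-concave if it has a log-concave density. Let $\Theta$ be the closed convex hull of its support and $\Omega$ the interior of $\Theta$, so that $0\in\Omega$. We write $\|\cdot\|_p$ for the norm of $L_p(\pi)$, $f_+=\max(f,0)$ and $f_-=(-f)_+$. The letters $c,C$ denote positive numerical constants.

By homogeneity we take $L=1$. Let $\mathcal{L}_p$ be the set of measurable convex functions $\ell:\Theta\to[0,\infty]$ with $\|\ell\|_p\leq1$. The convex set $\{\ell<\infty\}$ has probability one, so it contains $\Omega$, and $\ell$ has a subgradient at each point of $\Omega$. By Jensen's inequality, $\ell(0)\leq1$.

The set $U\subset\Theta$ is compact, convex and contains $0$. The minimax regret is
\[
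\V_T(U)=\inf_{\text{strategies}}\ \sup_{\ell_1,\dots,\ell_T\in\mathcal{L}_p}\E[\mathcal{R}_T(U)].
\]
Randomized strategies are allowed, but our upper bounds use deterministic ones. Predicting $0$ shows that $\V_T(U)\leq T$.

Define the \emph{envelope} and the depth \citep{tukey} of $x\in\R^d$ by
\begin{align*}
M(x)&=\sup\{a(x):\ a\text{ affine},\ \|a_+\|_p\leq1\},\\
\tau(x)&=\inf\{\pi(H):\ H\text{ closed half-space},\ x\in H\}.
\end{align*}
The function $M$ is convex, lower semicontinuous and infinite outside $\Theta$. Moreover $M\geq M(0)=1$. Taking tangents shows that $\ell\leq M$ on $\Omega$ for all $\ell\in\mathcal{L}_p$. Finally, let $K=\sup_z\|z\|_p/\|z\|_1<\infty$, where $z$ ranges over the nonzero linear forms.

\subsection{Outline of the paper}

Section~\ref{sec:minimax} states the formula for the minimax regret and the rates that follow. Sections~\ref{sec:ewa} and~\ref{sec:radial} present the two strategies. Section~\ref{sec:proofs} proves the general results, and the Appendix contains the computations for particular priors.

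\section{The Minimax Regret for Unbounded Convex Losses}\label{sec:minimax}

\subsection{General result}

Put
\begin{equation}
r_T(U)=\sup_{u\in U}\ \sup_{0<s\leq1}\ \min\left\{sT,\ \sqrt{sT\,M((1-s)u)}\right\}\in[\sqrt T,T].
\end{equation}

\begin{thm}\label{thm:main}
Assume that $M>2$ at some point of $U$. For any $T\geq1$,
\begin{equation}\label{eq:general}
\frac{r_T(U)}{60K}\leq\V_T(U)\leq5\,r_T(U)\sqrt{d\log(eT)}.
\end{equation}
If $\pi$ is log-concave then, whatever the dimension,
\begin{equation}\label{eq:logconcave}
\frac{r_T(U)}{60ep}\leq\V_T(U)\leq C\,r_T(U)\sqrt{p\log(eT)}.
\end{equation}
\end{thm}

The assumption on $U$ excludes sets that are too close to $\{0\}$. It is used only in the lower bounds.

The formula can be read as follows. A learner who stays at $(1-s)u$ instead of $u$ loses at most $s$ per round. A learner who goes further is exposed to losses of size $m=M((1-s)u)$. These can occur with a frequency of order $s/m$ without making $u$ a bad choice, and the fluctuations of their sum are then of order $\sqrt{sTm}$.

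The next lemma leads from Theorem~\ref{thm:main} to~\eqref{eq:intro}.

\begin{lemma}\label{lem:depth}
On $\Omega$, we have $M\leq\tau^{-1/p}<\infty$. If $\pi$ is log-concave, then $M\geq\tau^{-1/p}/(2e)$ on $\Omega$. If $\pi$ is uniform on a convex body, then $M((1-s)u)\leq s^{-d/p}$ for all $u\in\Theta$ and $s\in(0,1]$.
\end{lemma}

\subsection{Rates for uniform and Gaussian priors}

In most examples, the strategy of Section~\ref{sec:radial} avoids the logarithm in Theorem~\ref{thm:main}.

\begin{coro}\label{cor:body}
Let $\pi$ be uniform on a convex body $\Theta\subset\R^d$. Then
\[
\V_T(\Theta)\leq C\times
\begin{cases}
\sqrt{dT/(1-d/p)}&\text{if }p>d,\\
\sqrt{dT\log(eT)}&\text{if }p=d,\\
\bigl(1+\frac{p^2}{d-p}\bigr)T^{d/(d+p)}&\text{if }p<d.
\end{cases}
\]
If $\Theta=[-1,1]^d$ and $T\geq d$, then $\V_T(\Theta)\geq c\max\{\sqrt{dT},\,T^{d/(d+p)}/p\}$.
\end{coro}

For $p=2$, the rate $T^{(d+1)/(d+2)}$ of the $\chi^2$ bound thus becomes $\sqrt T$ when $d=1$, and $T^{d/(d+2)}$ when $d\geq3$. Both are optimal up to numerical constants. Even losses that are merely integrable can be learned, at the rate $T^{d/(d+1)}$ for $d\geq2$. At $p=d$, our bounds for the cube differ by a factor $\sqrt{\log T}$, and we leave this gap open.

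\begin{exm}\label{ex:ball}
Let $\pi$ be uniform on the Euclidean unit ball, $d\geq2$, and $n=(d+1)/2$. For $T\geq2$, up to constants that depend on $d$ and $p$,
\[
\V_T(\Theta)\asymp
\begin{cases}
\sqrt T&\text{if }p>n,\\
\sqrt{T\log T}&\text{if }p=n,\\
T^{n/(n+p)}&\text{if }p<n.
\end{cases}
\]
So the ball needs about half as many moments as the cube. When $p=n$ we have $r_T(\Theta)\asymp\sqrt T$, so the logarithm in Theorem~\ref{thm:main} cannot be removed.
\end{exm}

\begin{exm}\label{ex:gauss}
Let $\pi=\mathcal{N}(0,I_d)$ and let $U$ be the centered Euclidean ball of radius $A$. Assume that $A$ exceeds a constant depending on $p$, and that $T\geq A^{2+1/p}e^{A^2/(2p)}$. Up to constants that depend only on $p$,
\[
\V_T(U)\asymp A^{\frac1{2p}-1}\,e^{A^2/(4p)}\sqrt T.
\]
\end{exm}

\begin{rmk}\label{rmk:dim}
Without log-concavity, the factor $\sqrt d$ in~\eqref{eq:general} is necessary. The Appendix gives a prior and a set $U$ such that $r_T(U)\leq\sqrt{2T}$ and $\V_T(U)\geq c\sqrt{dT}$ for $T\geq d$.
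\end{rmk}

\section{Shrunken EWA: the Kullback--Leibler Bound for Unbounded Losses}\label{sec:ewa}

Our first strategy keeps the exponential weights and changes only the prediction.

\begin{thm}\label{thm:ewa}
Let $\gamma\in(0,1]$ and $S\geq1$ satisfy $M((1-s)u)\leq S/s$ for all $u\in U$ and $s\in[\gamma,1]$. Let $\pi_0$ be a probability distribution on $U\cap\Omega$. Define $\rho^t$ by~\eqref{eq:ewa}, with prior $\pi_0$ and $\eta=\gamma/(2S)$, and predict $\theta_t=(1-\gamma)\E_{\rho^t}[\theta]$. For any losses in $\mathcal{L}_p$,
\[
\sum_{t=1}^T\ell_t(\theta_t)\leq\inf_\rho\left\{\sum_{t=1}^T\E_\rho[\ell_t]+\gamma T+\frac{\KL(\rho\|\pi_0)}{\eta}\right\}.
\]
\end{thm}

This gives the answer to the question of \citet{alquier}, which we state for a general $L$.

\begin{coro}\label{cor:both}
Let $\pi$ be uniform on a convex body in $\R^d$, and let the losses be convex, nonnegative and satisfy~\eqref{eq:moment}.
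\begin{itemize}
\item If $p\geq d$ and $\eta\leq1/(2L)$, then $\theta_t=(1-2\eta L)\E_{\rho^t}[\theta]$ satisfies~\eqref{eq:kl} with $C=2$.
\item If $p<d$ and $\Theta$ is the cube, then for any $C$ and all large $T$, no strategy guarantees~\eqref{eq:kl} with $\eta=1/(L\sqrt T)$.
\end{itemize}
\end{coro}

\section{A Dimension-Free Strategy: Radially Averaged Divergences}\label{sec:radial}

To compete with a point, Theorem~\ref{thm:ewa} must be applied to a concentrated $\rho$, whose divergence is of order $d\log T$. We now remove this cost for log-concave priors. The starting point is that the envelope is a minimal $\phi$-divergence, attained by polynomial weights like those in Example~3.3 of \citet{alquier}.

\begin{prop}\label{prop:explicit}
Let $\pi$ be log-concave, $p>1$, $q=p/(p-1)$ and $y\in\Omega$. Then
\[
M(y)=\min\left\{\|\dd\rho/\dd\pi\|_q:\ \E_\rho[\theta]=y\right\}.
\]
The minimum is reached by $\rho_y=M(y)\,b_+^{p-1}\pi$, where $b$ is affine, $\|b_+\|_p=1$ and $b(y)=M(y)$. Moreover, $M$ is twice continuously differentiable on $\Omega$, and
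\begin{equation}\label{eq:hessian}
[\nabla^2M(y)]^{-1}=(p-1)\,\E_{\rho_y}\left[\frac{(\theta-y)(\theta-y)^\top}{b(\theta)}\right].
\end{equation}
\end{prop}

For $p=2$, $M(y)^2-1$ is thus the smallest $\chi^2$ divergence of a distribution with mean $y$. For any $p\geq1$, our regularizer is the radial average
\begin{equation}
R(x)=p\int_0^1\bigl(M(sx)-1\bigr)\dd s.
\end{equation}
It can be bounded on $\Theta$ even though $M$ blows up at the boundary. Put $\kappa=432e^6$, a constant that we did not try to optimize. The strategy is linearized FTRL followed by shrinkage:
\begin{equation}\label{eq:algo}
x_t\in\argmin_{x\in\Theta}\left\{\sum_{i<t}\langle g_i,x\rangle+\frac{8\kappa}{\gamma}R(x)\right\},\qquad
\theta_t=\frac{x_t}{1+\gamma},\qquad g_t\in\partial\ell_t(\theta_t).
\end{equation}

\begin{thm}\label{thm:radial}
Let $\pi$ be log-concave, $p\geq1$ and $\gamma\in(0,1/4]$. The strategy~\eqref{eq:algo} is well defined and, for any losses in $\mathcal{L}_p$,
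\begin{equation}\label{eq:radial}
\sum_{t=1}^T\ell_t(\theta_t)\leq\inf_{u\in\Theta}\left\{\sum_{t=1}^T\ell_t(u)+2\gamma T+\frac{8\kappa R(u)}{\gamma}\right\}.
\end{equation}
As a consequence, for any $\gamma>0$,
\begin{equation}\label{eq:integral}
\V_T(U)\leq4\gamma T+\frac{11\kappa p}{\gamma}\sup_{u\in U}\int_{\min(\gamma,1)}^1\bigl(M((1-s)u)-1\bigr)\dd s.
\end{equation}
\end{thm}

The gradients $g_t$ can be very large. The proof shows that the stability term of FTRL is only linear in the value at $0$ of the tangent to $\ell_t$, and that the shrinkage cancels this linear term. It rests on the following curvature property of the envelope.

\begin{lemma}\label{lem:key}
Let $\pi$ be log-concave, $p\geq1$, and let $a$ be affine with $\|a_+\|_p\leq1$. There is a $w\in[1,2-a(0)]$ such that $pM-a^2/(2\kappa w)$ is convex on $\Omega\cap\{a\geq-w\}$.
\end{lemma}

\section{Proofs}\label{sec:proofs}

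We use four classical facts on log-concavity.
\begin{enumerate}
\item[(F1)] Marginals of log-concave functions are log-concave \citep{prekopa}. In particular, a log-concave random variable has a log-concave tail function.
\item[(F2)] If $f$ is log-concave and integrable on $(0,\infty)$, then $r\mapsto\Gamma(r)^{-1}\int_0^\infty t^{r-1}f(t)\dd t$ is log-concave on $(0,\infty)$ \citep{borell}. Hence a nonnegative log-concave variable $Y$ satisfies $\E Y^r\leq\Gamma(r+1)(\E Y)^r\leq(r\E Y)^r$ for $r\geq1$.
\item[(F3)] A log-concave variable $Y$ satisfies $\mathbb{P}(Y\geq\E Y)\geq1/e$ \citep[Gr\"unbaum's inequality, see][]{lovasz}.
\item[(F4)] If $\pi$ is log-concave and $b\neq0$ is affine, then $\pi(|b|\leq t\|b\|_1)\leq Ct$ for all $t>0$ \citep{carbery}.
\end{enumerate}

Let $Y\geq0$ be log-concave. By (F1) and (F3), $\mathbb{P}(Y\geq t\E Y)\geq e^{-t}\geq1-t$ for $t\in[0,1]$. So, for any event $F$,
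\begin{equation}\label{eq:small}
\E[Y\mathbf{1}_F]\geq\E Y\int_0^{\mathbb{P}(F)}(\mathbb{P}(F)-t)\,\dd t=\tfrac12\mathbb{P}(F)^2\,\E Y.
\end{equation}
Let $X$ be centered and log-concave, and put $\sigma=\E X_+=\E X_-$. By (F3), $\mathbb{P}(X>0)\geq1/e$. Given $X>0$, the variable $X$ is log-concave with mean $\sigma/\mathbb{P}(X>0)\in[\sigma,e\sigma]$. Applying (F2) and (F3) to this conditional law gives
\begin{equation}\label{eq:centered}
\mathbb{P}(X\geq\sigma)\geq e^{-2},\qquad\E X_+^2\leq2e\sigma^2,\qquad(\E X_+^p)^{1/p}\leq ep\sigma.
\end{equation}
The last bound, applied to $X$ and $-X$, shows that $K\leq ep$ for log-concave priors.

\bigskip
\noindent{\it Proof of Lemma~\ref{lem:depth}}: If $a$ is affine and $a(x)>0$, then $\|a_+\|_p^p\geq a(x)^p\pi(a\geq a(x))\geq a(x)^p\tau(x)$. For $x\in\Omega$, the function $v\mapsto\pi(\langle v,\theta-x\rangle>0)$ is positive and lower semicontinuous on the unit sphere, so $\tau(x)>0$. This proves the first claim.

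Let $\pi$ be log-concave. Take a nonconstant affine $z$ with $z(x)=0$, and put $\delta=\pi(z\geq0)$. We must show that $M(x)\geq\delta^{-1/p}/(2e)$. This is clear if $e^p\delta\geq1$. Otherwise, rescale $z$ so that $\pi(z\geq-1)=e^p\delta$, and let $a=1+z$. Then $\pi(a\geq t)\leq e^p\delta$ for $t\in[0,1]$. By log-concavity of the tail, $\pi(a\geq t)\leq e^p\delta e^{-pt}$ for $t\geq1$. Therefore
\[
\|a_+\|_p^p\leq e^p\delta\bigl(1+\Gamma(p+1)p^{-p}\bigr)\leq2e^p\delta,
\]
and the claim follows from $a(x)=1$.

Let $\pi$ be uniform. The uniform distribution $\rho$ on $(1-s)u+s\Theta\subset\Theta$ has mean $(1-s)u$. By H\"older's inequality, $a((1-s)u)\leq\E_\rho[a_+]\leq s^{-d/p}\|a_+\|_p$. $\square$

\bigskip
\noindent{\it Proof of Theorem~\ref{thm:ewa}}: We first show that, for $\ell\in\mathcal{L}_p$ and $u\in U\cap\Omega$,
\begin{equation}\label{eq:mix}
\ell((1-\gamma)u)\leq\frac{1-e^{-\eta\ell(u)}}{\eta}+\gamma.
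\end{equation}
Put $h(s)=\ell((1-s)u)$ and $m=h(0)$. The function $h$ is convex, $h(1)\leq1$, and $h(s)\leq S/s$ on $[\gamma,1]$. There are three cases.
\begin{itemize}
\item If $m\leq2S$, then $h(\gamma)\leq(1-\gamma)m+\gamma\leq m-\eta m^2/2+\gamma$.
\item If $2S<m\leq1/\eta$, then $s=2S/m\in[\gamma,1]$ and $h(s)\leq m/2$. By convexity,
\[
h(\gamma)\leq m-\frac{\gamma}{s}\cdot\frac m2=m-\frac{\eta m^2}{2}.
\]
\item If $m>1/\eta$, then $h(\gamma)\leq S/\gamma=1/(2\eta)\leq(1-e^{-\eta m})/\eta$.
\end{itemize}
Since $x-x^2/2\leq1-e^{-x}$ for $x\geq0$, inequality~\eqref{eq:mix} holds in each case. Jensen's inequality and $1-x\leq-\log x$ now give
\[
\ell_t(\theta_t)\leq\E_{u\sim\rho^t}[\ell_t((1-\gamma)u)]\leq-\frac1\eta\log\E_{\rho^t}[e^{-\eta\ell_t}]+\gamma.
\]
The sum over $t$ of the right-hand side is $\gamma T-\eta^{-1}\log\E_{\pi_0}[\exp(-\eta\sum_t\ell_t)]$. We conclude with the inequality $-\log\E_{\pi_0}[e^{-f}]\leq\E_\rho[f]+\KL(\rho\|\pi_0)$. $\square$

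\bigskip
\noindent{\it Proof of Proposition~\ref{prop:explicit}}: For $\xi\in\R^d$, let $\Lambda(\xi)$ be the unique real number such that $b=\langle\xi,\cdot\rangle-\Lambda(\xi)$ satisfies $\|b_+\|_p=1$. The epigraph of $\Lambda$ is the convex set $\{(\xi,\lambda):\|(\langle\xi,\cdot\rangle-\lambda)_+\|_p\leq1\}$. So $\Lambda$ is convex, and $M$ is its convex conjugate by definition.

The map $b\mapsto\int b_+^p\dd\pi$ is twice continuously differentiable on the nonzero affine functions, and can be differentiated under the integral sign. For $p\geq2$, this follows from dominated convergence, since $\pi$ has moments of all orders. For $1<p<2$, (F4) shows that $|b|^{p-2}$ is locally bounded in $L_r(\pi)$ for $1<r<1/(2-p)$. The second derivatives of the integrand are therefore locally uniformly integrable, and Vitali's theorem applies.

By the implicit function theorem, $\Lambda$ is twice continuously differentiable. Put $Z=\int b_+^{p-1}\dd\pi$, $\rho=Z^{-1}b_+^{p-1}\pi$ and $y=\nabla\Lambda(\xi)$. Differentiating $\int b_+^p\dd\pi=1$ twice with respect to $\xi$ gives
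\[
\E_\rho[\theta]=y,\qquad\nabla^2\Lambda(\xi)=(p-1)\,\E_\rho\left[\frac{(\theta-y)(\theta-y)^\top}{b(\theta)}\right].
\]
This matrix is positive definite. Any $y\in\Omega$ equals $\nabla\Lambda(\xi)$ for $\xi\in\partial M(y)$, so the inverse function theorem gives the regularity of $M$ and~\eqref{eq:hessian}.

Finally, $M(y)=b(y)=\E_\rho[b]=1/Z$, so $\|\dd\rho/\dd\pi\|_q=M(y)$. Any other $\rho'$ with mean $y$ satisfies $M(y)=\E_{\rho'}[b]\leq\|\dd\rho'/\dd\pi\|_q$ by H\"older's inequality. $\square$

\bigskip
\noindent{\it Proof of Lemma~\ref{lem:key}}: If $a$ is constant, take $w=1$. So let $g=\nabla a\neq0$, and assume first that $p>1$.

We start with the choice of $w$. The function $k(t)=\|(a-t)_+\|_p$ is continuous and nonincreasing, tends to infinity as $t\to-\infty$, and is log-concave by (F1). As $k(0)\leq1$, there is a $w>0$ with $k(-2w)=3$. The triangle inequality gives $w\geq1$. By the definition of $M$,
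\begin{equation}\label{eq:w}
a+2w\leq3M.
\end{equation}
At the origin, this gives $w\leq3-a(0)-w\leq2-a(0)$. By log-concavity,
\begin{equation}\label{eq:decay}
k(t)\leq3^{-t/(2w)}\qquad\text{for }t\geq0.
\end{equation}

Fix $y\in\Omega$ with $a(y)\geq-w$, and take $\rho=\rho_y$ and $b$ from Proposition~\ref{prop:explicit}. The distribution $\rho$ is log-concave. Under $\rho$, the variable $X=a-a(y)$ is centered, and $b$ is positive with mean $M(y)$. Put $\sigma=\E_\rho X_+$.

Let us bound $\sigma$. For $t\geq0$ we have $X_+\leq(a-t)_++t+w$. So, by H\"older's inequality,
\[
\sigma\leq M(y)k(t)+t+w.
\]
By~\eqref{eq:w}, $m=3M(y)/w\geq1$. Choosing $t=2w\log_3m$ and using~\eqref{eq:decay}, we get $\sigma\leq w(4/3+2\log m)\leq3w\sqrt m$. That is,
\begin{equation}\label{eq:sigma}
\sigma^2\leq27\,w\,M(y).
\end{equation}

Next, we bound the matrix in~\eqref{eq:hessian}. The measure $X_+^2\pi$ is log-concave. Apply (F2) to the density of its image under $b$, at the points $r=p-1,p,p+1$. This gives
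\[
(p-1)\,\E_\rho[X_+^2/b]\ \E_\rho[X_+^2b]\leq p\,(\E_\rho X_+^2)^2.
\]
By~\eqref{eq:small} and~\eqref{eq:centered},
\[
\E_\rho[X_+^2b]\geq\sigma^2\,\E_\rho[b\mathbf{1}_{\{X\geq\sigma\}}]\geq\frac{\sigma^2M(y)}{2e^4}.
\]
Both displays are immediate when $b$ is constant. Since $\E_\rho X_+^2\leq2e\sigma^2$, we obtain
\[
(p-1)\,\E_\rho[X_+^2/b]\leq\frac{8e^6p\,\sigma^2}{M(y)}.
\]
The same argument applies to $X_-$. With~\eqref{eq:hessian} and~\eqref{eq:sigma}, this yields
\[
g^\top[\nabla^2M(y)]^{-1}g=(p-1)\,\E_\rho[X^2/b]\leq\frac{16e^6p\,\sigma^2}{M(y)}\leq\kappa pw.
\]
By the Cauchy--Schwarz inequality, $p\nabla^2M(y)\succeq gg^\top/(\kappa w)$. This proves the lemma for $p>1$.

For $p=1$, apply the result to exponents $p_j\downarrow1$ and to $a_j=a/\max(1,\|a_+\|_{p_j})$, which converges to $a$. Along a subsequence, the numbers $w_j$ converge to some $w\in[1,2-a(0)]$. On $\Omega$, the envelopes for $p_j$ increase to the envelope for $p=1$, because $\|b_+\|_{p_j}\downarrow\|b_+\|_1$ for every affine $b$. Convexity passes to the limit on $\Omega\cap\{a>-w\}$, and extends to $\Omega\cap\{a\geq-w\}$ by continuity. $\square$

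\bigskip
\noindent{\it Proof of Theorem~\ref{thm:radial}}: The function $R$ is convex, nonnegative and, by Fatou's lemma, lower semicontinuous. As $M$ has affine minorants of every slope, it is superlinear. So is $R$, because $R(x)\geq p(M(x/2)-1)/2$. Thus $x_t$ exists, $\theta_t\in\Omega$, and $g_t$ exists. Define
\[
a_t(x)=\ell_t(\theta_t)+\langle g_t,x-\theta_t\rangle,\qquad H_t=\sum_{i<t}a_i+\frac{8\kappa}{\gamma}R.
\]
Then $x_t$ minimizes $H_t$. Also $a_t\leq\ell_t$ on $\Theta$, so $\|(a_t)_+\|_p\leq1$.

Fix $t$, and write $a=a_t$ and $B=2-a(0)$. Let $w\in[1,B]$ be given by Lemma~\ref{lem:key}. Put
\[
W=\Theta\cap\{a\geq-w/2\},\qquad I=\Bigl[1-\frac{w}{2B},1\Bigr)\subset[1/2,1).
\]
For $x\in W$ and $s\in I$, we have $sx\in\Omega$ and
\[
a(sx)=sa(x)+(1-s)a(0)\geq-w/2-(1-s)B\geq-w.
\]
The difference $a(sx)^2-s^2a(x)^2$ is affine in $x$. So Lemma~\ref{lem:key} shows that $x\mapsto pM(sx)-s^2a(x)^2/(2\kappa w)$ is convex on $W$ for each $s\in I$. As $\int_Is^2\dd s\geq w/(4B)$, integrating over $s$ shows that $R-a^2/(8\kappa B)$ is convex on $W$. Hence
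\begin{equation}\label{eq:curved}
H_t-\frac{a^2}{\gamma B}\quad\text{is convex on }W.
\end{equation}
Since $x_t=(1+\gamma)\theta_t$, we have $a(x_t)=(1+\gamma)\ell_t(\theta_t)-\gamma a(0)$. Thus
\begin{equation}\label{eq:cancel}
a(x_t)-\gamma B=(1+\gamma)\ell_t(\theta_t)-2\gamma\geq-w/2.
\end{equation}

Let $x\in\Theta$ and $\Delta=a(x_t)-a(x)$. We claim that
\begin{equation}\label{eq:stab}
H_t(x)-H_t(x_t)\geq\Delta-\gamma B.
\end{equation}
This is clear if $\Delta\leq\gamma B$. Otherwise, let $x'=x_t+(\gamma B/\Delta)(x-x_t)$, so that $a(x')=a(x_t)-\gamma B$. By~\eqref{eq:cancel}, both $x_t$ and $x'$ belong to $W$. Since $x_t$ minimizes $H_t$, the strong convexity property~\eqref{eq:curved} gives
\[
H_t(x')-H_t(x_t)\geq\frac{(a(x')-a(x_t))^2}{\gamma B}=\gamma B.
\]
By convexity of $H_t$, it follows that $H_t(x)-H_t(x_t)\geq\Delta$, which proves~\eqref{eq:stab}.

Combining~\eqref{eq:stab} and~\eqref{eq:cancel}, we get, for every $x\in\Theta$,
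\[
H_{t+1}(x)=H_t(x)+a(x)\geq H_t(x_t)+a(x_t)-\gamma B\geq H_t(x_t)+\ell_t(\theta_t)-2\gamma.
\]
Take $x=x_{t+1}$ and sum over $t$. We have $H_1(x_1)=0$ and $H_{T+1}(x_{T+1})\leq\sum_t\ell_t(u)+8\kappa R(u)/\gamma$ for all $u\in\Theta$. This proves~\eqref{eq:radial}.

For $\gamma>1/4$, inequality~\eqref{eq:integral} follows from $\V_T(U)\leq T$. Otherwise, evaluate~\eqref{eq:radial} at $(1-\gamma)u$, and use $\ell_t((1-\gamma)u)\leq\ell_t(u)+\gamma$ together with
\[
R((1-\gamma)u)=\frac{p}{1-\gamma}\int_\gamma^1\bigl(M((1-s)u)-1\bigr)\dd s.\qquad\square
\]

\bigskip
For the lower bounds, we draw the losses at random and bound the expected regret of an arbitrary strategy. Let $Y$ be a sum of independent centered variables bounded by $1$, and let $v=\E Y^2$. Then $\E Y^4\leq3v^2+v$, and H\"older's inequality gives
\begin{equation}\label{eq:anti}
\E|Y|\geq\frac{v^{3/2}}{\sqrt{3v^2+v}}\geq\frac12\min(v,\sqrt v).
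\end{equation}

\begin{lemma}\label{lem:two}
Let $z$ be a linear form and $u\in U$, with $z(u)=1$. Let $\sigma\in(0,1]$ and $0<\alpha\leq\beta$. If $\alpha(1-z)_+$ and $\beta(z-1+\sigma)_+$ belong to $\mathcal{L}_p$, then
\[
\V_T(U)\geq\frac\sigma8\min\bigl\{\alpha T,\sqrt{\alpha\beta T}\bigr\}.
\]
\end{lemma}

\noindent{\it Proof of Lemma~\ref{lem:two}}: Independently at each round, use the second loss with probability $\delta=\alpha/(\alpha+\beta)$, and the first one otherwise. Dropping the positive parts shows that any prediction has expected loss at least $\delta\beta\sigma$.

Let $N$ count the occurrences of the second loss. The cumulative losses of $u$ and $(1-\sigma)u$ are $\beta\sigma N$ and $\alpha\sigma(T-N)$, and both have mean $T\delta\beta\sigma$. The expected regret is thus at least half their expected absolute difference, which is $\frac\sigma2(\alpha+\beta)\E|N-\delta T|$. Apply~\eqref{eq:anti} with $v=T\alpha\beta/(\alpha+\beta)^2$. $\square$

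\bigskip
\noindent{\it Proof of Theorem~\ref{thm:main}}: Write $r=r_T(U)$, $S=r^2/T$ and $\gamma_0=2r/T$. Note that $1\leq S\leq r$. For $s\in[\gamma_0,1]$ we have $sT>r$, so the definition of $r$ gives
\begin{equation}\label{eq:profile}
M((1-s)u)\leq S/s\qquad\text{for all }u\in U.
\end{equation}

We start with the upper bound in~\eqref{eq:general}. Put $\gamma=\gamma_0\sqrt{d\log(eT)}$. If $\gamma>1/2$, then $\V_T(U)\leq T\leq2\gamma T$, which is enough. Otherwise, apply Theorem~\ref{thm:ewa} with $\pi_0$ uniform on $U$ within its linear span. The relative interior of $U$ lies in $\Omega$, so $\pi_0(\Omega)=1$. For $u\in U$, let $\rho$ be uniform on $(1-1/T)u+U/(2T)\subset U$. Then $\KL(\rho\|\pi_0)\leq d\log(2T)$. By convexity and~\eqref{eq:profile} with $s=1/2$, we have $\E_\rho[\ell_t]\leq\ell_t(u)+2S/T$. Hence
\[
\V_T(U)\leq2S+\gamma T+\frac{2Sd\log(2T)}{\gamma}\leq5r\sqrt{d\log(eT)}.
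\]

For the upper bound in~\eqref{eq:logconcave}, apply~\eqref{eq:integral} with $\gamma=\gamma_0\sqrt{p\log(eT)}$. By~\eqref{eq:profile} and $\gamma\geq T^{-1/2}$, the integral is at most $S\log(eT)$. This gives $\V_T(U)\leq(8+6\kappa)r\sqrt{p\log(eT)}$.

We turn to the lower bounds. Let $u\in U$ and $s\in[0,1)$, and let $b$ be affine with $\|b_+\|_p\leq1$ and $m=b((1-s)u)\geq2$. Since $b(0)\leq1$,
\[
\beta:=b(u)-b(0)\geq\frac{m-1}{1-s}\geq1.
\]
The linear form $z=(b-b(0))/\beta$ satisfies $z(u)=1$. As $b(u)\geq m>0$, we have $b(0)_-\leq\beta$, so
\[
\E_\pi z_+\leq\frac{1+b(0)_-}{\beta}\leq2.
\]
Since $z$ is centered, $\|z\|_1\leq4$ and $\|z\|_p\leq4K$. With $\alpha=1/(5K)$, both $\alpha z_+$ and $\alpha(1-z)_+$ therefore belong to $\mathcal{L}_p$.

Put $\sigma=s+(m-1)/\beta\leq1$. Then $\beta(z-1+\sigma)=b-1$, whose positive part belongs to $\mathcal{L}_p$. Moreover, $\sigma\geq s$ and $\sigma^2\beta\geq4s(m-1)\geq sm$. Lemma~\ref{lem:two} gives
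\[
\V_T(U)\geq\frac1{40K}\min\bigl\{sT,\sqrt{sTm}\bigr\}.
\]
Taking the supremum over $b$ accounts for all the pairs $(u,s)$ with $M((1-s)u)>2$.

The other pairs contribute at most $\sqrt{2T}$ to $r$. By the assumption on $U$, the construction above is possible with $s=0$ for some $u$. Applying Lemma~\ref{lem:two} to $\alpha(1-z)_+$ and $\alpha z_+$, with $\sigma=1$, gives $\V_T(U)\geq\sqrt T/(40K)$. Thus $\V_T(U)\geq r/(60K)$. In the log-concave case, $K\leq ep$. $\square$

\bigskip
\noindent{\it Proof of Corollary~\ref{cor:both}}: By scaling, take $L=1$. If $p\geq d$, Lemma~\ref{lem:depth} shows that Theorem~\ref{thm:ewa} applies with $U=\Theta$, $\pi_0=\pi$, $S=1$ and $\gamma=2\eta$.

Conversely, let $\rho$ be uniform on $(1-1/T)u+\Theta/T$. Then $\E_\rho[\ell_t]\leq\ell_t(u)+1/T$ and $\KL(\rho\|\pi)=d\log T$. So~\eqref{eq:kl} with $\eta=T^{-1/2}$ implies a regret in $O(\sqrt T\log T)$. For $p<d$, this contradicts the lower bound of Corollary~\ref{cor:body}, which is proved in the Appendix. $\square$

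\appendix
\begin{center}{\bf APPENDIX}\end{center}

\section{Proofs of the Rates in Section~\ref{sec:minimax}}

\noindent{\it Proof of Corollary~\ref{cor:body}}: Insert $M((1-s)u)\leq s^{-d/p}$ in~\eqref{eq:integral}. For $\gamma\leq1$, the quantity $p\int_\gamma^1(s^{-d/p}-1)\dd s$ is at most
\[
\frac{d}{1-d/p}\ \text{ if }p>d,\qquad d\log\frac1\gamma\ \text{ if }p=d,\qquad\frac{p^2}{d-p}\,\gamma^{1-d/p}\ \text{ if }p<d.
\]
The upper bounds follow from the respective choices
\[
\gamma=\sqrt{\frac{d}{(1-d/p)T}},\qquad\gamma=\sqrt{\frac{d\log(eT)}{T}},\qquad\gamma=T^{-p/(d+p)}.
\]

On the cube, let $u=(1,\dots,1)$. The half-space $\{\sum_i(1-\theta_i)\leq ds\}$ contains $(1-s)u$ and has mass at most $(ds/2)^d/d!\leq(es/2)^d$. By Lemma~\ref{lem:depth}, $M((1-s)u)\geq(es/2)^{-d/p}/(2e)$. The choice $s=(2/e)T^{-p/(d+p)}$ gives $r_T(\Theta)\geq T^{d/(d+p)}/e$, and~\eqref{eq:logconcave} applies.

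The bound in $\sqrt{dT}$ is the classical one for linear losses. Devote $\lfloor T/d\rfloor$ rounds to each coordinate $i$, use the losses $(1\pm\theta_i)/2$ with independent fair signs, and apply~\eqref{eq:anti}. $\square$

\bigskip
\noindent{\it Proof of Example~\ref{ex:ball}}: Here the constants depend on $d$ and $p$. A cap of height $s\leq1$ has mass of order $s^n$, so $M((1-s)u)\asymp s^{-n/p}$ for unit vectors $u$. The upper bounds follow from~\eqref{eq:integral} as in the previous proof. The lower bounds for $p\neq n$ follow from~\eqref{eq:logconcave}. So does the one for $p=n$ when $T$ is bounded.

Let $p=n$ and let $T$ be large. Put $\omega(\varphi)=(\cos\varphi,\sin\varphi,0,\dots,0)$. We use $J=\lfloor\log_4(T)/8\rfloor$ stages of $N=\lfloor T/J\rfloor$ rounds, and zero losses afterwards. Stage $k$ has a scale $h=4^{-k}$ and an angle $\varphi_k$, with $\varphi_1=0$. Define
\[
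a^\pm(\theta)=\beta\bigl(\langle\omega(\varphi_k\pm h),\theta\rangle-1+2h^2\bigr),\qquad
a^0(\theta)=\frac{1-\langle\omega(\varphi_k),\theta\rangle}{2},
\]
where $\beta=c_dh^{-4}$. The function $(a^\pm)_+$ is at most $2\beta h^2$, and vanishes outside a cap of mass $O(h^{2n})$. So it belongs to $\mathcal{L}_n$ if $c_d$ is small enough. Also, $0\leq a^0\leq1$.

Independently at each round of the stage, draw $a_t$ among $a^+,a^-,a^0$ with probabilities $\delta/2,\delta/2,1-\delta$, where
\[
\delta=\frac1{1+2\beta\cos h}\asymp h^4,
\]
and put $\ell_t=(a_t)_+$. Given the past, $\nabla a_t$ has mean zero. Hence $\E\,\ell_t(\theta_t)\geq\E\,a_t(\omega(\varphi_k))$ for any strategy.

Let $N_k^\pm$ count the occurrences of $a^\pm$, and put $Y_k=N_k^+-N_k^-$. Let $\varepsilon_k$ be the sign of $Y_k$, with ties broken by a fair coin, and set $\varphi_{k+1}=\varphi_k-\varepsilon_kh/2$. The comparator is $u=\omega(\varphi_{J+1})$. Summing a geometric series shows that $\psi_k=\varphi_{J+1}-\varphi_k$ satisfies
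\[
h/3\leq-\varepsilon_k\psi_k\leq2h/3.
\]
In particular $\cos(\psi_k\mp h)\geq1-2h^2$, so $\ell_t(u)=a_t(u)$ at every round of the stage.

The sum of the gradients over the stage is $G_k\omega(\varphi_k)+\beta\sin(h)Y_k\omega'(\varphi_k)$, where $G_k$ is a centered function of $N_k^++N_k^-$. The expected regret of the stage is thus at least
\[
\E[G_k(1-\cos\psi_k)]-\beta\sin(h)\,\E[Y_k\sin\psi_k].
\]
By symmetry, $G_k$ is independent of $(\varepsilon_1,\dots,\varepsilon_J)$, so the first term vanishes. The second is at least $\beta\sin(h)\sin(h/3)\E|Y_k|$. As $h^4\geq T^{-1/2}$, we have $N\delta\geq1$, and~\eqref{eq:anti} gives $\E|Y_k|\geq\sqrt{N\delta}/2$. Each stage therefore contributes at least a constant times $\beta h^2\sqrt{N\delta}\asymp\sqrt N$. The total is at least of order $J\sqrt N\asymp\sqrt{T\log T}$. $\square$

\bigskip
\noindent{\it Proof of Example~\ref{ex:gauss}}: The Gaussian tail estimate and Lemma~\ref{lem:depth} give
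\[
M(x)\asymp(1+|x|)^{1/p}e^{|x|^2/(2p)},
\]
where $|x|$ is the Euclidean norm. For $u\in U$ and $A\geq1$, the inequality $s^2\leq s$ yields
\[
\int_0^1M(su)\,\dd s\leq CpA^{1/p-2}e^{A^2/(2p)}.
\]
Optimizing $\gamma$ in~\eqref{eq:integral} gives the upper bound. For the lower bound, take $|u|=A$ and $s=A^{-2}$ in the definition of $r_T(U)$, and use~\eqref{eq:logconcave}. $\square$

\bigskip
\noindent{\it Proof of Remark~\ref{rmk:dim}}: Let $d$ be odd, and let $\pi$ be uniform on the $d+1$ vertices of a simplex. Let $f_i(\theta)$ be $d+1$ times the $i$-th barycentric coordinate of $\theta$, and put $U=\{\theta\in\Theta:\max_if_i(\theta)\leq2\}$. Any affine $a$ satisfies $a\leq2\|a_+\|_1$ on $U$. So $M\leq2$ on $U$, and $r_T(U)\leq\sqrt{2T}$.

At each round, use the loss $(1-f_i/2)_+\in[0,1]$ with an independent uniform index $i$. Any prediction has expected loss at least $1/2$. Split the vertices into pairs $\{i,j\}$, and let $N_i$ count the occurrences of $i$. Consider the point of $U$ that has $f=2$ on the more frequent vertex of each pair and $f=0$ on the other. Its cumulative loss is $T/2-\frac12\sum_{\{i,j\}}|N_i-N_j|$. By~\eqref{eq:anti} with $v=2T/(d+1)$, the expected regret is at least $c\sqrt{dT}$ for $T\geq d$. $\square$

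\end{document}
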